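\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\BPhi}{\boldsymbol{\Phi}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Fast Gegenbauer Transform in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ be the number of spherical harmonics of degree at most $q$ on $\Sp^{d-1}$. Random Gegenbauer features recover an expansion in these harmonics from $O(N\log N)$ samples, but through a dense linear system. Fast spherical harmonic transforms avoid that system, but use about $q^{d-1}$ samples, which can be superpolynomial in $N$. We remove this trade-off. For all $d$ and $q$ we construct $O(N\log N)$ nodes on which the transform and its inverse take $dN^{1+o(1)}$ arithmetic operations, almost the time needed to write the nodes down. The $o(1)$ is uniform in $d$ and $q$. The inverse amplifies independent noise by the least possible amount up to a constant, and with $O(N\log N+N/\varepsilon)$ nodes it gives a $(1+\varepsilon)$-optimal approximation of any fixed square-integrable function. Consequently, a learner that chooses its inputs attains the standard risk bound of kernel ridge regression in almost linear time, for the Gaussian, Laplace and Neural Tangent kernels on spheres of any dimension. The method extends to generalized zonal kernels on $\RR^d$ and to product measures.
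\end{abstract}

\section{Introduction}

Spherical harmonics diagonalize every rotation-invariant kernel on the sphere. They play the role that sines and cosines play for shift-invariant kernels. Han, Zandieh and Avron~\cite{HZA22} used their reproducing kernels, the Gegenbauer polynomials, to build random features for a large family of kernels. Their feature count is governed by the dimension
\[
N=\binom{q+d-1}{d-1}+\binom{q+d-2}{d-1}
\]
of the space $\cP_q$ of polynomials of degree at most $q$ on $\Sp^{d-1}$. In a companion paper~\cite{ZHA23} they showed that $m=O(N\log N+N/\varepsilon)$ values of a function $f$ determine some $\widehat f\in\cP_q$ with
\begin{equation}\label{eq:goal}
\|\widehat f-f\|^2\le(1+\varepsilon)\min_{p\in\cP_q}\|p-f\|^2 ,
\end{equation}
and that $\Omega(N)$ values are necessary.

These results nearly settle the number of samples, but they do not give a fast algorithm. The matrices are dense, and forming them takes quadratic time. In fixed dimension one can use a fast spherical harmonic transform instead. Such a transform works on a product grid of angles with about $q^{d-1}$ points. For $q=d$ we have $N\le4^d$, so this grid has $N^{\Omega(\log\log N)}$ points.

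We show that the sample size of random Gegenbauer features is compatible with almost linear time, for every $d$ and $q$. The nodes are chosen by the algorithm, non-adaptively, as in any FFT. Our results therefore concern sampling and designed experiments, and not the sketching of a prescribed dataset.

\subsection{Overview of Our Contributions}

\begin{itemize}[leftmargin=*]
\item We construct structured Gegenbauer features on randomly rotated block grids (Lemma~\ref{lem:block}). The coordinates are split into $g$ blocks, and each block receives only about $N^{1/g}$ points. Such a grid need not determine a polynomial of degree $q$. However, it resolves a subspace that contains half of the harmonics of each degree, and a random rotation exposes every polynomial to that subspace.
\item We obtain an invertible transform on $m=O(N\log N+N/\varepsilon)$ nodes that achieves \eqref{eq:goal} and runs in time $d\,m\,N^{o(1)}$ in both directions (Theorem~\ref{thm:main}). Its error under independent noise is within a constant factor of that of any left inverse on any $m$ nodes.
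\item We show that the same speed on arbitrary prescribed nodes would give unexpectedly fast clique detection (Proposition~\ref{prop:clique}).
\item We derive almost linear time regression for dot-product kernels on the sphere (Theorem~\ref{thm:krr}). We extend the transform to generalized zonal kernels (Theorem~\ref{thm:gzk}) and to product measures (Theorem~\ref{thm:product}).
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{ZHA23}, which achieves \eqref{eq:goal} in time $O(dm^2+m^\omega)$, where $\omega$ is the matrix multiplication exponent. Comparable sample bounds hold for general linear spaces~\cite{CM17,CP19}, again with dense matrices. Random features, Nystr\"om methods and tensor sketches~\cite{HZA22,MM17,AKK20} reduce the number of features, but still compute every feature at every input.

Fast transforms on $\Sp^2$ go back to Driscoll and Healy~\cite{DH94}; see also~\cite{RT06}, and \cite{Kha26} for a recent $O(N^{3/2})$ transform on exactly $N$ nodes. Separation of variables extends fast transforms to higher dimension, with the oversampling described above. General multipoint evaluation is almost linear in the number of monomials of bounded \emph{individual} degree~\cite{KU11,GHH23}, which incurs the same loss. Methods based on rectangular matrix multiplication~\cite{NZ04} have exponent at least $3/2$. Sparse-grid interpolation is fast~\cite{HS13}, but its general stability bounds are powers of $N$, in the uniform norm~\cite{CCS14}. On the torus, unions of rank-one lattices give fast transforms for arbitrary frequency sets~\cite{Kam19}, because the basis functions are group characters.

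We borrow several ideas. Repeated Monte Carlo estimation of a residual comes from~\cite{WW07,Kri19}. Subsampling a structured node set while keeping its fast algorithm appears in~\cite{BKPU24}. Lemma~\ref{lem:eval} is a block version of the triangular evaluation used in~\cite{HS13}. Codes were used for cubature in~\cite{Kup06}. Restricting an estimator to a typical subspace is in the spirit of measurement compression~\cite{Win04}. The main new ingredient is Lemma~\ref{lem:block}, which treats the case where $d$ and $q$ are both large.

\section{Preliminaries}

\paragraph{Notations.}
Throughout, $d\ge3$ and $q\ge1$, and $\cU$ is the uniform probability measure on $\Sp^{d-1}$. Norms of functions are $L^2$ norms for the underlying probability measure. For a finite-dimensional function space $V$, we write $\Pi_V$ for the orthogonal projection onto $V$ and $K_V$ for its reproducing kernel. The letter $C$ and all implied constants are absolute. We set
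\[
\nu=\min\{d,q\},\qquad \Xi=\exp\big(C(\log N)^{4/5}\log\log N\big)=N^{o(1)} .
\]
Time means the number of operations on a real RAM with square roots, trigonometric functions, and uniform and Gaussian random numbers.

With $\nu'=\min\{d-1,q\}$ we have $N\ge((q+d-1)/\nu')^{\nu'}\ge2^{\nu'}$. Hence, for $\nu\ge2$,
\begin{equation}\label{eq:small}
d+q\le N^{O((\log\nu)/\nu)} .
\end{equation}

\subsection{Gegenbauer Polynomials and Spherical Harmonics}

The following facts can be found in~\cite[Chapter~1]{DX13}. Let $\cH_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, restricted to the sphere. Write $\alpha_{\ell,d}=\dim\cH_\ell$ and $\Pi_\ell=\Pi_{\cH_\ell}$. These spaces are mutually orthogonal, absolutely irreducible and pairwise inequivalent under $O(d)$, and $\cP_q=\bigoplus_{\ell\le q}\cH_\ell$.

Let $P_d^\ell$ be the Gegenbauer polynomial for dimension $d$, normalized by $P_d^\ell(1)=1$. An element of $\cH_\ell$ that is invariant under the stabilizer of $x$ is a multiple of $P_d^\ell(\ip{x,\cdot})$. The reproducing kernel of $\cH_\ell$ is $\alpha_{\ell,d}P_d^\ell(\ip{x,y})$. We write $K=K_{\cP_q}$, so that $K(x,x)=N$, and call $K(x,\cdot)$ the \emph{Gegenbauer feature} at $x$.

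Elements of $\cP_q$ are represented by their coefficients in the standard orthonormal basis. With $r_j^2=x_1^2+\dots+x_j^2$, this basis is
\begin{equation}\label{eq:basis}
Y_k^{\pm}(x)=c_k\,T^{\pm}_{k_2}(x_1,x_2)\prod_{j=3}^d r_j^{\,k_j-k_{j-1}}\,P_{j+2k_{j-1}}^{\,k_j-k_{j-1}}(x_j/r_j),
\qquad q\ge k_d\ge\dots\ge k_2\ge0 .
\end{equation}
Here $T_n^+$ and $T_n^-$ are the real and imaginary parts of $(x_1+ix_2)^n$, and the minus sign requires $k_2\ge1$. The function $Y_k^\pm$ lies in $\cH_{k_d}$. The constant $c_k$ is a product of explicit factors, one for each $j$, depending only on $j,k_j,k_{j-1}$.

\subsection{Block Degrees and Basic Operations}

Every homogeneous polynomial of degree $\ell$ has a unique \emph{harmonic decomposition} $\sum_i\|x\|^{2i}h_{\ell-2i}$, where $h_j$ is harmonic and homogeneous of degree $j$. Applying this in a block $I$ of $b\ge3$ coordinates writes any polynomial as a sum of terms
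\[
\|x_I\|^{2i}\,h_j(x_I)\,p(x_{I^c}).
\]
We call $j$ the \emph{block degree} of the term. Collecting terms by $j$ gives the isotypic decomposition under $O(b)$, which is orthogonal in $L^2(\cU)$. Its projections commute with every $\Pi_\ell$, and with the projections for disjoint blocks. For $I=\{1,\dots,b\}$, formula \eqref{eq:basis} shows that $Y_k^\pm$ has block degree $k_b$.

\begin{lemma}[Basic operations]\label{lem:ops}
For $q\ge2$, each of the following takes time $dNq^{O(1)}$.
\begin{enumerate}[label=(\roman*),nosep]
\item Convert $p\in\cP_q$ to the monomial coefficients of a polynomial of degree at most $q$ that equals $p$ on the sphere, or convert any such polynomial back.
\item Compute $p\circ\R$ for a given $\R\in O(d)$.
\item Discard the components of $p$ whose degree in a given block exceeds a given number.
\item Compute $\sum_iy_iK(z_i,\cdot)$ from the moments $\sum_iy_iz_i^\beta$, $|\beta|\le q$, where $z_i\in\Sp^{d-1}$.
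\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:ops}.

\section{Structured Gegenbauer Features}

\subsection{Warm-up: Independent Features}

For $w\sim\cU$, the function $f(w)K(w,\cdot)$ is an unbiased estimator of $\Pi_{\cP_q}f$ with second moment $N\|f\|^2$. About $N$ independent copies are needed, and each costs at least $N$ operations. We will draw many correlated nodes at once, for about the cost of one. The next definition lists the properties that we need.

\begin{defn}[Sampler]\label{def:sampler}
Let $\mu$ be a probability measure, let $\cF\subset L^2(\mu)$ be a finite-dimensional space of functions, and let $\Delta,\Lambda\ge1$ and $\tau\ge\dim\cF$. A \emph{$(\Delta,\Lambda,\tau)$-sampler} for $\cF$ is a random finite list of nodes $w_i$, weights $\omega_i\ge0$ and features $\psi_i\in\cF$, with $0<\sum_i\omega_i\le2$. The estimator $Gf=\sum_i\omega_if(w_i)\psi_i$ must satisfy the following for all $f\in L^2(\mu)$.
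\begin{enumerate}[label=(\alph*),nosep]
\item $\E\,Gf=Mf$ for a self-adjoint operator $M$ with $\frac12\Pi_\cF\preceq M\preceq\Pi_\cF$.
\item $\E\sum_i\omega_i\|\psi_i\|^2f(w_i)^2\le\Delta\|f\|^2$.
\item $\E\|Gf\|^2\le\Lambda\|f\|^2$.
\item In time $\tau$ one can draw the nodes and weights, evaluate a given $p\in\cF$ at all nodes, and compute $\sum_iy_i\psi_i$ for given numbers $y_i$.
\end{enumerate}
\end{defn}

The parameter $\Delta$ will determine the number of samples, and the product $\Lambda\tau$ will determine the time. We call a sampler for $\cP_q$ \emph{zonal} if
\begin{equation}\label{eq:zonal}
\E\sum_i\omega_i\delta_{w_i}=\cU,\qquad \|\Pi_\ell\psi_i\|^2\le\alpha_{\ell,d},\qquad M=\sum_{\ell\le q}\theta_\ell\Pi_\ell
\end{equation}
for some scalars $\theta_\ell$. The first two conditions imply (b) with $\Delta=N$. A single uniform node with its Gegenbauer feature is a zonal sampler with $\Lambda=N$.

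Random rotations produce \eqref{eq:zonal} from any node set.

\begin{lemma}[Rotated features]\label{lem:rot}
Let $V=\bigoplus_{\ell\le q}V_\ell$ with $V_\ell\subset\cH_\ell$. Let $z_1,\dots,z_n\in\Sp^{d-1}$ be random, and let $\R\in O(d)$ be Haar distributed and independent of them. Then
\[
w_i=\R z_i,\qquad\omega_i=1/n,\qquad\psi_i=K_V(z_i,\R^\top\cdot)
\]
satisfy \eqref{eq:zonal} and $\E\,Gf=Mf$, with
$\theta_\ell=\E\sum_iK_{V_\ell}(z_i,z_i)/(n\,\alpha_{\ell,d})\le1$.
\end{lemma}

\begin{proof}
Each $w_i$ is uniform, and $\|\Pi_\ell\psi_i\|^2=K_{V_\ell}(z_i,z_i)\le\alpha_{\ell,d}$. Condition on $z_i$ and $w_i$. The conditional mean of $\Pi_\ell\psi_i$ is invariant under the stabilizer of $w_i$, and its value at $w_i$ is $K_{V_\ell}(z_i,z_i)$. It therefore equals $K_{V_\ell}(z_i,z_i)P_d^\ell(\ip{w_i,\cdot})$. Multiply by $f(w_i)$ and average over $w_i$, which is uniform given $z_i$.
\end{proof}

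\subsection{Features on Rotated Block Grids}\label{sec:block}

Suppose $\nu\ge16$. Put
\[
g=\lfloor\nu^{1/4}\rfloor,\qquad J=\Big\lceil\frac qg+\frac{2q}{\sqrt\nu}\Big\rceil,\qquad b=\Big\lceil\frac dg\Big\rceil,\qquad a=2\binom{J+b-1}{b-1}.
\]
Split the coordinates into $g$ blocks of sizes $b_t\in\{\lfloor d/g\rfloor,b\}$. Let $V\subset\cP_q$ consist of the functions whose degree in every block is at most $J$.

Let $\rho=(\rho_1,\dots,\rho_g)$ be the block norms of a point drawn from $\cU$. Independently, let $A_t$ be a list of $a$ independent uniform points of $\Sp^{b_t-1}$, for $t=1,\dots,g$. The \emph{block grid} consists of the $a^g$ points
\[
(\rho_1u_1,\dots,\rho_gu_g),\qquad u_t\in A_t .
\]

\begin{lemma}[Block grid sampler]\label{lem:block}
For $\nu\ge16$, Lemma~\ref{lem:rot} applied to $V$ and the block grid gives a zonal sampler for $\cP_q$ with $\Lambda\tau\le N^{1+O(\nu^{-1/4})}$.
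\end{lemma}

\noindent{\it Proof Sketch.}
A typical harmonic spreads its degree evenly over the blocks, so $V$ has at least half of the dimension of each $\cH_\ell$. This gives (a). Within $V$, each block carries at most $a$ degrees of freedom, so $a$ points per block control the variance. This gives (c). For (d) we must evaluate all of $\cP_q$ on the grid, and not only $V$. We first reduce the polynomial in every block, using only substitutions that do not raise its degree. Only then do we expand it to the grid. The full proof is in Appendix~\ref{app:block}.\hfill$\qed$

\subsection{Small Degree or Small Dimension}

When $\nu$ is small we can afford a factor $\nu^{O(\nu)}$, and ordinary Fourier transforms suffice.

\begin{lemma}[Boundary cases]\label{lem:boundary}
If $q\ge2$ and $d\ge2q^2$, or if $d\le q$, then $\cP_q$ has a zonal sampler with $\Lambda=2$ and $\tau\le dN\nu^{O(\nu)}(\log N)^{O(1)}$.
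\end{lemma}
We prove this in Appendix~\ref{app:boundary}. Together the constructions cover all parameters.

\begin{lemma}[A sampler for every $d$ and $q$]\label{lem:all}
The space $\cP_q$ has a zonal sampler with $\Delta=N$ and $\Lambda\tau\le dN\Xi$.
\end{lemma}

\begin{proof}
If $q=1$, a single uniform node has $\Lambda=N$ and $\tau=O(d)$. A single node also suffices if $N$ is bounded. So let $q\ge2$ and let $N$ be large. If $\nu\ge(\log N)^{4/5}$, use Lemma~\ref{lem:block}. Otherwise use Lemma~\ref{lem:boundary}. Its hypothesis holds, because if $q<d$ then $q<(\log N)^{4/5}$, and $N\le2d^q$ gives $d\ge(N/2)^{1/q}\ge2q^2$.
\end{proof}

\section{The Fast Transform}

\subsection{From a Sampler to an Invertible Transform}

A sampler has too many nodes, and its estimate is both biased and noisy. The next lemma corrects these defects.

\begin{lemma}[Transform from a sampler]\label{lem:transform}
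Suppose $\cF$ has dimension $D$ and a $(\Delta,\Lambda,\tau)$-sampler. Let $0<\delta<1/2$ and $m\ge74\Delta\lceil\log_3(4D/\delta)\rceil$, and put $T=m(1+\Lambda\tau/\Delta)$. In time $O(T)$ one can draw nodes $w_1,\dots,w_m$, with repetitions allowed, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The evaluation map $\BPhi:\cF\to\RR^m$ can be applied in time $O(T)$.
\item On an event $\cE$ of probability at least $1-\delta$, there is a linear map $\bL$ with $\bL\BPhi=\I$. For every $y\in\RR^m$ and $0<\gamma\le1$, one can compute $\bL y$ to relative error $\gamma$ in time $O(T\log(2/\gamma))$.
\item Fix $f\in L^2(\mu)$ and let $y_i=f(w_i)+\xi_i$. Suppose the $\xi_i$ are centered, have variance at most $\sigma^2$, and are independent of each other and of the algorithm. Then
\[
\E\big[\mathbf 1_\cE\,\|\bL y-\Pi_\cF f\|^2\big]\le\frac{144\Delta}{m}\big(\|f-\Pi_\cF f\|^2+\sigma^2\big).
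\]
\end{enumerate}
\end{lemma}

\noindent{\it Proof Sketch.}
We average several copies of the sampler and query $f$ only at a random sample of their nodes. The other nodes receive the value zero in the fast algorithm. Applying this estimator to the residual reduces the error by a constant factor. After $O(\log(D/\delta))$ rounds the error operator on $\cF$ is small in Frobenius norm. From then on the same nodes can be reused, through a Neumann series. The full proof is in Appendix~\ref{app:transform}.\hfill$\qed$

\subsection{Main Theorem}

Lemmas~\ref{lem:all} and~\ref{lem:transform} together prove our main result.

\begin{theorem}[Fast Gegenbauer transform]\label{thm:main}
Let $d\ge3$, $q\ge1$, $0<\delta<1/2$ and $m\ge CN\log(N/\delta)$. In time $dm\,\Xi$ one can draw $m$ nodes on $\Sp^{d-1}$ whose evaluation map $\BPhi:\cP_q\to\RR^m$ can be applied in time $dm\,\Xi$. On an event $\cE$ of probability at least $1-\delta$, the map $\BPhi$ has a left inverse $\bL$ that can be applied to relative error $\gamma$ in time $dm\,\Xi\log(2/\gamma)$. For every fixed $f\in L^2(\cU)$, with samples $y$ as in Lemma~\ref{lem:transform},
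\[
\E\big[\mathbf 1_\cE\,\|\bL y-\Pi_{\cP_q}f\|^2\big]\le\frac{144N}{m}\Big(\min_{p\in\cP_q}\|f-p\|^2+\sigma^2\Big).
\]
\end{theorem}

For $\sigma=0$, Markov's inequality gives \eqref{eq:goal} with probability $0.9$ from $O(N\log N+N/\varepsilon)$ samples. The noise term is optimal up to the constant. Indeed, any $m$ nodes have $\|\BPhi\|_F^2=mN$, so any left inverse satisfies $N=\mathrm{Tr}(\bL\BPhi)\le\|\bL\|_F\sqrt{mN}$. Its mean squared error under noise of variance $\sigma^2$ is therefore at least $\sigma^2N/m$. Table~\ref{tab} compares the methods.

\begin{table}[h]
\centering
\caption{Reconstruction of degree-$q$ expansions on $\Sp^{d-1}$. Logarithmic factors are omitted from the last column, and factors $2^{O(d)}$ from the second row.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Method & Nodes ($m$) & Time\\
\midrule
Independent Gegenbauer features~\cite{ZHA23} & $N\log N+N/\varepsilon$ & $dm^2+m^\omega$\\
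Separation of variables, as in~\cite{DH94,DHR97} & $q^{d-1}$ & $q^{d-1}$\\
\textbf{This work} & $N\log N+N/\varepsilon$ & $d\,m\,N^{o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The freedom to choose the nodes appears to be essential.

\begin{prop}[Prescribed nodes]\label{prop:clique}
Fix $q\ge2$ and $c\ge1$. Suppose that any $p\in\cP_q$ can be evaluated at any $N$ given points in time $O_q(dN^c)$. Then a $2q$-clique in a graph on $d$ vertices can be detected in time $O_q(d^{cq+1})$.
\end{prop}

\begin{proof}
Let $p$ be the sum of $\prod_{i\in S}x_i$ over all $q$-cliques $S$, converted by Lemma~\ref{lem:ops}. For each $q$-clique with a nonempty common neighborhood, evaluate $p$ at the normalized indicator vector of that neighborhood. There are at most $\binom dq\le N$ such points. Some value is positive exactly when there is a $2q$-clique.
\end{proof}

For $c<4/3$ and large $k=2q$, this would beat the clique bound $d^{\omega k/3+O(1)}$ of~\cite{NP85} even if $\omega=2$.

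\section{Application to Popular Kernels}

The proofs for this section are in Appendix~\ref{app:apps}.

\subsection{Dot-product Kernels}

Let $\kappa(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $\kappa(1)=1$. By Schoenberg's theorem~\cite{Sch42}, this covers every normalized continuous kernel $\kappa(\ip{x,y})$ that is positive definite on spheres of all dimensions. Examples are the Gaussian, Laplace and Mat\'ern kernels, and the ReLU Neural Tangent kernel of any depth. Let $\eta_\ell$ be the eigenvalue of its integral operator on $\cH_\ell$, and let $\|\cdot\|_\kappa$ be its RKHS norm. The statistical dimension of the operator is
$s_\lambda=\sum_\ell\alpha_{\ell,d}\,\eta_\ell/(\eta_\ell+\lambda)$.

\begin{theorem}[Kernel regression in almost linear time]\label{thm:krr}
Let $0<\lambda\le\max_\ell\eta_\ell$, and suppose the largest $\ell$ with $\eta_\ell\ge\lambda$ is given. Let $m\ge Cs_\lambda\log(2+s_\lambda)$. There is an algorithm that makes $m$ non-adaptive queries to $f$, with noise as in Lemma~\ref{lem:transform}, and runs in time $d\,m^{1+o(1)}\log(2/\lambda)$. With probability at least $0.9$ it returns $\widehat f$ with
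\[
\|\widehat f-f\|^2\le C\Big(\lambda\|f\|_\kappa^2+\frac{\sigma^2s_\lambda}{m}\Big).
\]
\end{theorem}

This is the usual risk bound of kernel ridge regression~\cite{CD07}. A method that computes $s_\lambda$ features at each input takes time at least $ms_\lambda$.

\subsection{Generalized Zonal Kernels}

Let $\mu$ be a rotation-invariant probability measure on $\RR^d\setminus\{0\}$, with radial law $\varrho$. For $\ell\le q$, let $U_\ell\subset L^2(\varrho)$ have an orthonormal basis $u_{\ell,1},\dots,u_{\ell,s_\ell}$, where $1\le s_\ell\le s$. Put $\cF=\bigoplus_\ell U_\ell\otimes\cH_\ell$. The generalized zonal kernels of~\cite{HZA22} of order $s$ and degree $q$, with square-integrable radial factors, have their RKHS inside such a space. We assume that evaluating $u_{\ell,i}$ and sampling from $u_{\ell,i}^2\varrho$ take unit time.

\begin{theorem}[Transform with radial factors]\label{thm:gzk}
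Lemma~\ref{lem:transform} holds for this space $\cF$ with $\Delta=2\dim\cF$ and $T\le s\,q\,d\,m\,\Xi$.
\end{theorem}

For example, let $\mu$ be Gaussian and $U_\ell=\mathrm{span}\{r^{\ell+2i}:\ell+2i\le q\}$. Then $\cF$ is the space of Hermite expansions of total degree at most $q$, and $sq=N^{o(1)}$ as $d\to\infty$.

\subsection{Product Kernels}

Without rotations, block grids still give almost linear time, at the price of more samples. Let $\mu=\mu_1\otimes\dots\otimes\mu_d$, and let $\phi_{i,0},\phi_{i,1},\dots$ be orthonormal in $L^2(\mu_i)$. These may be Legendre polynomials, or the eigenfunctions of the factors of a product kernel. We assume that evaluating $\phi_{i,k}$ and sampling from $\phi_{i,k}^2\mu_i$ take unit time. For positive integers $c_1,\dots,c_d$, put
\begin{equation}\label{eq:gamma}
\phi_\beta(x)=\prod_i\phi_{i,\beta_i}(x_i),\qquad\deg\beta=\sum_ic_i\beta_i,\qquad\Gamma=\{\beta\in\mathbb Z_{\ge0}^d:\deg\beta\le q\}.
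\end{equation}

\begin{theorem}[Transform for product measures]\label{thm:product}
Let $\cF=\mathrm{span}\{\phi_\beta:\beta\in\Gamma\}$ and $D=|\Gamma|$. For every integer $g\ge1$, Lemma~\ref{lem:transform} holds with $\Delta\le D(d+q)^{O(g)}$ and $T\le mD^{2/g}(d+q)^{O(g)}$.
\end{theorem}

For total degree ($c_i=1$), take $g=\lfloor\sqrt\nu\rfloor$. By \eqref{eq:small}, constant accuracy then needs $D^{1+o(1)}$ samples and time as $\nu\to\infty$.

\section{Conclusion}

Spherical harmonic expansions can be evaluated and reconstructed in almost linear time, from a nearly optimal number of samples, in every dimension. The result is asymptotic. We have not run experiments or analyzed rounding errors, and $\Xi$ is large at practical sizes. Our error bound covers a fixed target and independent noise, but not perturbations chosen after the nodes are known. It remains open whether $\Xi$ can be made polylogarithmic, and whether an equally fast evaluation map can have bounded condition number.

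\appendix

\section{Basic Operations on Expansions}\label{app:ops}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
Store a monomial as a sorted list of at most $q$ variables. Its array position can be found in $q^{O(1)}$ operations from a table of binomial coefficients. In $b\ge2$ variables there are at most $(\ell+1)\alpha_{\ell,b}$ monomials of degree $\ell$. In particular, there are at most $(q+1)N$ monomials of degree at most $q$ in $d$ variables.

We first compute harmonic decompositions. On homogeneous polynomials of degree $\ell$ in $b\ge2$ variables, the operator $\|x\|^2\nabla^2$ multiplies the component $\|x\|^{2i}h_{\ell-2i}$ by $2i(2\ell-2i+b-2)$. These numbers are distinct for $0\le i\le\ell/2$. So each component is obtained by applying a polynomial of degree at most $\ell/2$ in this operator. Applying $\nabla^2$ to the component $i$ times gives a known nonzero multiple of $h_{\ell-2i}$. Both $\nabla^2$ and multiplication by $\|x\|^2$ have at most $q$ nonzero matrix entries per monomial of the higher degree. The decomposition therefore costs $q^{O(1)}$ per monomial.

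(i) First decompose the polynomial into harmonics. By \eqref{eq:basis}, a homogeneous harmonic $h$ of degree $\ell$ in $j\ge3$ variables has the form
\[
h(x',x_j)=\sum_{k\le\ell}r_j^{\ell-k}P_{j+2k}^{\ell-k}(x_j/r_j)\,h_k(x'),
\]
with $h_k$ harmonic and homogeneous of degree $k$. The harmonic decomposition of $h(x',0)$ gives the $h_k$ with $\ell-k$ even. That of $\partial_jh(x',0)$ gives the others. The constants involved are nonzero, because even Gegenbauer polynomials do not vanish at $0$ and odd ones have a simple zero there. Conversely, $h$ is rebuilt from the $h_k$ by $q^{O(1)}$ multiplications by $x_j$ and $r_{j-1}^2$.

Recurse for $j=d,\dots,3$. At each level, the harmonic spaces involved have total dimension $N$, so the level costs $Nq^{O(1)}$. The factors of $c_k$ are applied level by level.

(ii) Factor $\R$ into at most $d^2$ plane rotations and a diagonal sign matrix. This takes time $O(d^3)=O(dN)$. A plane rotation affects only monomials that contain one of its two variables. There are at most $2\binom{d+q-1}{q-1}\le2q(q+1)N/d$ of these, and each costs $q^{O(1)}$.

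(iii) Compute the harmonic decomposition in the variables of the block, separately for each monomial in the other variables.

(iv) The moments give the coefficients of $\sum_iy_i\ip{z_i,\cdot}^\ell$ by the multinomial theorem. Now apply (i) and the Funk--Hecke identity
\[
\Pi_\ell\,\ip{z,\cdot}^\ell=\frac{\ell!}{d(d+2)\cdots(d+2\ell-2)}\,\alpha_{\ell,d}P_d^\ell(\ip{z,\cdot}).\qedhere
\]
\end{proof}

\section{Analysis of Block Grids}\label{app:block}

We start with two lemmas on product grids. They are also used for Theorem~\ref{thm:product}.

\begin{lemma}[Variance on a product grid]\label{lem:var}
For $t=1,\dots,g$, let $W_t\subset L^2(\mu_t)$ be nonzero and finite-dimensional, and let $k_t(u)=K_{W_t}(u,u)/\dim W_t$. Independently for each $t$, let $A_t$ be a list of at least $\dim W_t$ independent samples from $k_t\mu_t$. Put $W=\bigotimes_tW_t$ and $A=\prod_tA_t$, and define
\[
G_Wh=\frac1{|A|}\sum_{u\in A}\frac{h(u)\,K_W(u,\cdot)}{\prod_tk_t(u_t)} .
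\]
Then $\E\,G_Wh=\Pi_Wh$ and $\E\|G_Wh\|^2\le2^g\|h\|^2$ for every $h\in L^2(\bigotimes_t\mu_t)$.
\end{lemma}

\begin{proof}
For $g=1$, the summands are independent, with mean $\Pi_Wh$ and second moment at most $\dim W\cdot\|h\|^2$. Hence
\[
\E\|G_Wh\|^2\le\|\Pi_Wh\|^2+\frac{\dim W}{|A|}\|h\|^2\le2\|h\|^2 .
\]
Summing over coordinates extends this to functions with values in a separable Hilbert space. In general $G_W=\bigotimes_tG_{W_t}$, with independent factors. Apply the case $g=1$ to one factor at a time.
\end{proof}

\begin{lemma}[Evaluation on a product grid]\label{lem:eval}
Let $\phi_\beta$ and $\Gamma$ be as in \eqref{eq:gamma}, for any univariate functions that can be evaluated in time $q^{O(1)}$. Split the coordinates into blocks. Let $A=\prod_tA_t$, where $A_t$ is a list of at most $a$ points in block $t$. Then the matrix $(\phi_\beta(x))_{x\in A,\beta\in\Gamma}$ and its transpose can be applied in time
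\[
(d+q)^{O(1)}\big(a^2|\Gamma|+a|A|\big).
\]
\end{lemma}

\begin{proof}
For block $t$, form the matrix whose rows are indexed by $A_t$ and whose columns are the basis functions of that block of degree at most $q$. Order the columns by nondecreasing degree. Let $B_t$ be the set of columns that are not in the span of earlier columns, so that $|B_t|\le|A_t|$. Gaussian elimination expresses each column through columns of $B_t$ \emph{of no larger degree}, in $O(a^2|\Gamma|)$ operations.

Given an expansion supported on $\Gamma$, make these substitutions in one block after another. A substitution preserves the values on $A$. It does not raise the degree, so the support stays in $\Gamma$. Each block therefore costs $O(a|\Gamma|)$ updates.

The final support lies in $\prod_tB_t$. To evaluate, apply the $|A_t|\times|B_t|$ matrix along each axis in turn. Every intermediate array has at most $|A|$ entries, so each axis costs $O(a|A|)$. For the transpose, apply the transposes of these steps in reverse order. Indexing contributes the factor $(d+q)^{O(1)}$.
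\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Since block projections commute with $\Pi_\ell$, we have $V=\bigoplus_\ell V_\ell$ with $V_\ell=V\cap\cH_\ell$. So Lemma~\ref{lem:rot} gives \eqref{eq:zonal}, and hence (b).

\paragraph{Property (a).}
Each grid point is uniform on $\Sp^{d-1}$, so $\theta_\ell=\dim V_\ell/\alpha_{\ell,d}$. Codimensions are subadditive. It therefore suffices to show that, for each block, the part of $\cH_\ell$ with block degree above $J$ has dimension at most $\alpha_{\ell,d}/(2g)$.

By symmetry, take the block $\{1,\dots,b_t\}$. We must count the basis elements \eqref{eq:basis} with $k_d=\ell$ and $k_{b_t}>J$. The elements with a plus sign correspond to the compositions
\[
(k_2,\ k_3-k_2,\ \dots,\ k_d-k_{d-1})
\]
of $n=\ell$ into $d-1$ nonnegative parts. For the minus sign, subtract one from the first part and take $n=\ell-1$. In both cases $k_{b_t}\le X+1$, where $X$ is the sum of the first $b_t-1$ parts.

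For a uniformly random composition, $X$ is beta-binomial with parameters $(n,b_t-1,d-b_t)$. Put $\pi=(b_t-1)/(d-1)\le1/g$. Then
\[
\E X=n\pi\le\frac qg,\qquad
\mathrm{Var}\,X=n\pi(1-\pi)\frac{n+d-1}{d}\le\frac{q^2}{g}\Big(\frac1q+\frac1d\Big)\le\frac{2q^2}{g\nu}.
\]
If $k_{b_t}>J$, then $X\ge J\ge\E X+2q/\sqrt\nu$. By Chebyshev's inequality this has probability at most $1/(2g)$. Thus $\theta_\ell\ge1/2$.

\paragraph{Property (c).}
For a function $h$ on $\Sp^{d-1}$, let $h_\rho(u)=h(\rho_1u_1,\dots,\rho_gu_g)$, a function on $\prod_t\Sp^{b_t-1}$. For $j=(j_1,\dots,j_g)$, let $V^j\subset V$ be the component with these block degrees. Let $W^j$ be the tensor product of the harmonic spaces of degree $j_t$ on $\Sp^{b_t-1}$. The restriction $S_\rho:p\mapsto p_\rho$ maps $V^j$ into $W^j$. Hence it maps $V$ into $W=\bigotimes_t\cP_J(\Sp^{b_t-1})$.

We first bound the operator norm of $S_\rho$ on $V$. Let $S_{\rho,j}$ be its restriction to $V^j$. The operator $S_{\rho,j}S_{\rho,j}^*$ commutes with $\prod_tO(b_t)$, which acts irreducibly on $W^j$. It is therefore a scalar $\lambda_j(\rho)\ge0$. Every $p$ satisfies $\E_\rho\|p_\rho\|^2=\|p\|^2$, so taking traces gives
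\[
\E_\rho\lambda_j(\rho)=\frac{\dim V^j}{\dim W^j}\le(q+1)^g .
\]
The inequality holds because $V^j$ is spanned by products, over the blocks $I_t$, of terms $\|x_{I_t}\|^{2i_t}h_t(x_{I_t})$, with $0\le i_t\le q$ and $h_t$ harmonic of degree $j_t$. Both families $V^j$ and $W^j$ are orthogonal, and at most $(q+1)^g$ of the $V^j$ are nonzero. Thus
\begin{equation}\label{eq:restriction}
\E_\rho\|S_\rho\|_{\mathrm{op}}^2=\E_\rho\max_j\lambda_j(\rho)\le(q+1)^{2g}.
\end{equation}

Now put $h=f\circ\R$. Each factor of $W$ has dimension at most $a$, and $k_t\equiv1$ in Lemma~\ref{lem:var}. The function $(Gf)\circ\R$ lies in $V$, and for every $p\in V$,
\[
\ip{(Gf)\circ\R,\,p}=a^{-g}\sum_{u\in\prod_tA_t}h_\rho(u)\,p_\rho(u)=\ip{G_Wh_\rho,\,S_\rho p}.
\]
So $\|Gf\|\le\|S_\rho\|_{\mathrm{op}}\|G_Wh_\rho\|$. Averaging over the lists $A_t$ gives
\[
\E\big[\|Gf\|^2\mid\rho,\R\big]\le2^g\,\|S_\rho\|_{\mathrm{op}}^2\,\|(f\circ\R)_\rho\|^2 .
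\]
For every fixed $\rho$ we have $\E_\R\|(f\circ\R)_\rho\|^2=\|f\|^2$, because $\R$ sends each unit vector to a uniform point. With \eqref{eq:restriction}, this proves (c) for $\Lambda=2^g(q+1)^{2g}$.

\paragraph{Property (d).}
Let $c=1+3\nu^{-1/4}$. Then $gJ\le cq$ and $g(b-1)\le d-1$. Vandermonde's identity and the inequality $1+cx\le(1+x)^c$ give
\[
a^g\le2^g\binom{gJ+d-1}{d-1}\le2^g\prod_{i=1}^{d-1}\Big(1+\frac{cq}{i}\Big)\le2^g\binom{q+d-1}{d-1}^{c}\le2^gN^c .
\]
In particular $a\le2N^{c/g}$.

To evaluate $p$ at the nodes, convert $p\circ\R$ to monomials and apply Lemma~\ref{lem:eval}. To compute $\sum_iy_i\psi_i$, obtain the moments $\sum_iy_iz_i^\beta$ from the transposed evaluation. Then use Lemma~\ref{lem:ops} to form $\sum_iy_iK(z_i,\cdot)$, project it onto $V$ one block at a time, and rotate the result. Drawing $\R$ and listing the nodes costs $d^{O(1)}a^g$. Hence
\[
\tau\le(d+q)^{O(1)}\big(a^2N+a^{g+1}\big).
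\]
By \eqref{eq:small}, $(d+q)^{O(g)}=N^{O(\nu^{-1/4})}$. Since $1/g\le2\nu^{-1/4}$, we conclude that $\Lambda\tau\le N^{1+O(\nu^{-1/4})}$.
\end{proof}

\section{The Boundary Cases}\label{app:boundary}

\begin{proof}[Proof of Lemma~\ref{lem:boundary} for $d\ge2q^2$]
Choose $r$ with $d<2^r\le2d$, and distinct nonzero elements $\zeta_1,\dots,\zeta_d\in\mathbb F_{2^r}$. Regard $v_i=(\zeta_i,\zeta_i^3,\dots,\zeta_i^{2q-1})$ as a vector in $\mathbb F_2^{rq}$. By the BCH bound, any $2q$ of these vectors are linearly independent. So the sums $v_S=\sum_{i\in S}v_i$ with $|S|\le q$ are distinct.

Apply Lemma~\ref{lem:rot} to the points
\[
z_u=d^{-1/2}\big((-1)^{u\cdot v_i}\big)_{i\le d},\qquad u\in\mathbb F_2^{rq}.
\]
Their number is $n\le(2d)^q\le2^qq!\,N$. Let $V_\ell$ be spanned by the orthonormal harmonics
\[
\phi_S(x)=\sqrt{d(d+2)\cdots(d+2\ell-2)}\ \prod_{i\in S}x_i,\qquad|S|=\ell .
\]
Then $\phi_S(z_u)=\sqrt{\varkappa_\ell}\,(-1)^{u\cdot v_S}$, where $\varkappa_\ell=\prod_{i<\ell}(1+2i/d)\in[1,2]$. Hence
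\[
\theta_\ell\ge\binom d\ell\Big/\binom{d+\ell-1}{\ell}=\prod_{i<\ell}\frac{d-i}{d+i}\ge1-\frac{q^2}{d}\ge\frac12 ,
\]
which proves (a). Bessel's inequality on $\mathbb F_2^{rq}$ gives $\|Gf\|^2\le\frac2n\sum_uf(\R z_u)^2$. So (c) holds with $\Lambda=2$.

As a function of $u$, every monomial in $z_u$ is a multiple of a character. After the operations of Lemma~\ref{lem:ops}, evaluating a polynomial therefore takes one Walsh--Hadamard transform of length $n$. The same is true for forming $\sum_uy_u\psi_u$. The coordinates of all nodes take $d$ such transforms, and drawing $\R$ takes time $O(d^3)=O(dN)$. This proves (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary} for $d\le q$]
Use spherical coordinates, with every angle $\vartheta_2,\dots,\vartheta_d$ running over a full circle:
\[
(x_1,x_2)=(\cos\vartheta_2,\sin\vartheta_2)\prod_{i\ge3}\sin\vartheta_i,\qquad
x_j=\cos\vartheta_j\prod_{i>j}\sin\vartheta_i\quad(j\ge3).
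\]
Let $\chi(\vartheta)\propto\prod_{j\ge3}|\sin\vartheta_j|^{j-2}$ have mean one on the torus. This density pushes forward to $\cU$. Take the equispaced grid with $n=10d(2q+d)$ points per axis, and shift it uniformly at random. Use the nodes $x(\vartheta)$, the weights $\chi(\vartheta)/n^{d-1}$, and the features $K(x(\vartheta),\cdot)$. Then \eqref{eq:zonal} and (a) hold with $\theta_\ell=1$.

Let $h$ be a trigonometric polynomial of degree at most $k$ in one variable. Its mean absolute value on $n$ equispaced points is at most
\[
\|h\|_1+\frac{2\pi}{n}\|h'\|_1\le\Big(1+\frac{2\pi k}{n}\Big)\|h\|_1,
\]
by Bernstein's inequality $\|h'\|_1\le k\|h\|_1$. For $p\in\cP_q$, the function $\chi\cdot(p\circ x)^2$ is the absolute value of a trigonometric polynomial of degree at most $2q+d$ in each angle. Applying the bound along each axis gives
\[
\sum_i\omega_ip(w_i)^2\le\Big(1+\frac{2\pi}{10d}\Big)^{d}\|p\|^2\le2\|p\|^2 .
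\]
Taking $p=1$ shows that $\sum_i\omega_i\le2$. By Cauchy--Schwarz, $\|Gf\|^2\le2\sum_i\omega_if(w_i)^2$. So (c) holds with $\Lambda=2$.

For (d), note that $Y_k^\pm(x(\vartheta))$ equals a sine or cosine of $k_2\vartheta_2$, multiplied by
\[
c_k\prod_{j\ge3}\sin^{k_{j-1}}(\vartheta_j)\,P_{j+2k_{j-1}}^{k_j-k_{j-1}}(\cos\vartheta_j).
\]
Sum over $k_d,k_{d-1},\dots,k_2$ in this order. Each stage consists of at most $n^{d-2}$ univariate transforms, and the last stage uses the FFT. For the other stages we use the following result. An expansion in at most $n$ polynomials given by a three-term recurrence can be evaluated at any $n$ points in $O(n\log^2n)$ operations, and the transposed map has the same cost~\cite{DHR97,BSS10}. Transposing all stages computes the coefficients $\sum_iy_iY_k^\pm(w_i)$ of $\sum_iy_i\psi_i$. Finally, $n\le30dq$ and $N\ge q^{d-1}/(d-1)!$, so $n^{d-1}\le d^{O(d)}N$.
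\end{proof}

\section{Construction of the Inverse}\label{app:transform}

\begin{proof}[Proof of Lemma~\ref{lem:transform}]
Write $\Pi=\Pi_\cF$ and $f^\perp=f-\Pi f$. Property (a) implies that $Mf^\perp=0$, and that $\|e-Me\|\le\frac12\|e\|$ for $e\in\cF$.

\paragraph{One round.}
Let $n\ge\Delta$. Concatenate $B=\lceil\Lambda n/\Delta\rceil$ independent copies of the sampler, and divide their weights by $B$. Let $\bar\omega_i$ be the new weights, $\Omega\le2$ their sum, and $\bar G$ the resulting estimator. By (a) and (c),
\[
\E\,\bar Gf=Mf,\qquad\E\|\bar Gf-Mf\|^2\le\frac\Delta n\|f\|^2 .
\]
Draw $n$ indices $i_1,\dots,i_n$ independently, with probabilities $\bar\omega_i/\Omega$. Query only these nodes, obtaining $y_k=f(w_{i_k})+\xi_k$, and set
\[
\widehat Gy=\frac\Omega n\sum_{k=1}^ny_k\psi_{i_k}.
\]
Given the concatenated list, $\widehat Gy$ has mean $\bar Gf$ and variance at most
$\frac2n\sum_i\bar\omega_i\|\psi_i\|^2(f(w_i)^2+\sigma^2)$.
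Apply (b) to $f$ and to the constant function. Adding the two variances gives
\begin{equation}\label{eq:round}
\E\,\widehat Gy=Mf,\qquad\E\|\widehat Gy-Mf\|^2\le\frac{3\Delta}{n}\big(\|f\|^2+\sigma^2\big).
\end{equation}
Drawing the round takes time $O(B\tau+n)=O(n+n\Lambda\tau/\Delta)$, using alias sampling. By (d), the same time suffices to apply $\widehat G$ or to evaluate an element of $\cF$ at the chosen nodes.

\paragraph{Several rounds.}
Use $r=\lceil\log_3(4D/\delta)\rceil$ independent rounds, of sizes
\[
n_t\ge36\Delta+2^{t-r-2}m,\qquad\sum_{t=1}^rn_t=m .
\]
Such integers exist because $37\Delta r+m/2\le m$. Let $\BPhi_t$ be evaluation at the nodes of round $t$, and let $y^{(t)}$ be the data of that round. Define
\[
p_0=0,\qquad p_t=p_{t-1}+\widehat G_t\big(y^{(t)}-\BPhi_tp_{t-1}\big).
\]
The map $\A:y\mapsto p_r$ is linear, and both $\A$ and $\BPhi$ can be applied in time $O(T)$. This proves (i).

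Put $e_t=\Pi f-p_t$ and $v=\|f^\perp\|^2+\sigma^2$. Condition on the earlier rounds and apply \eqref{eq:round} to $f-p_{t-1}=f^\perp+e_{t-1}$. This gives
\[
\E\|e_t\|^2\le\frac14\E\|e_{t-1}\|^2+\frac{3\Delta}{n_t}\big(\E\|e_{t-1}\|^2+v\big)
\le\frac13\E\|e_{t-1}\|^2+\frac{12\Delta v}{m}\,2^{r-t}.
\]
Summing the geometric series, we obtain
\begin{equation}\label{eq:multi}
\E\|\A y-\Pi f\|^2\le3^{-r}\|\Pi f\|^2+\frac{36\Delta v}{m}.
\end{equation}

\paragraph{Reusing the nodes.}
Apply \eqref{eq:multi} with $\sigma=0$ to each element of an orthonormal basis of $\cF$, and add the results. Then $\E\|\I-\A\BPhi\|_F^2\le3^{-r}D\le\delta/4$. By Markov's inequality, the event
\[
\cE=\{\|\I-\A\BPhi\|_{\mathrm{op}}\le1/2\}
\]
has probability at least $1-\delta$. On $\cE$, define
\[
\bL=(\A\BPhi)^{-1}\A=\sum_{k\ge0}(\I-\A\BPhi)^k\A .
\]
Then $\bL\BPhi=\I$. Truncating the series for $\bL y$ after $k$ terms leaves the error $(\I-\A\BPhi)^k\bL y$, whose norm is at most $2^{-k}\|\bL y\|$. This proves (ii).

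Finally, let $y^\perp=y-\BPhi\Pi f$, which is the vector of noisy samples of $f^\perp$. On $\cE$ we have $\|\bL y-\Pi f\|=\|\bL y^\perp\|\le2\|\A y^\perp\|$. Applying \eqref{eq:multi} to $f^\perp$ proves (iii).
\end{proof}

\section{Proofs of the Applications}\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
The kernel $\ip{x,y}^j$ has eigenvalue zero on $\cH_\ell$ unless $j-\ell$ is even and nonnegative. In that case its eigenvalue is
\[
\frac{\Gamma(d/2)\,j!\;\Gamma(\frac{j-\ell+1}2)}{2^\ell\sqrt\pi\,(j-\ell)!\;\Gamma(\frac{j+\ell+d}2)},
\]
where $\Gamma(\cdot)$ is the Gamma function; see~\cite[Appendix~B]{HZA22}. Replacing $\ell$ by $\ell+2$ multiplies this by $(j-\ell)/(j+\ell+d)\le1$. Hence $\eta_{\ell+2}\le\eta_\ell$.

Let $q$ be the largest degree with $\eta_q\ge\lambda$. Then
\[
s_\lambda\ge\frac12\sum_{i\ge0}\alpha_{q-2i,d}=\frac12\binom{q+d-1}{d-1}\ge\frac N4 .
\]
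Also $\|f-\Pi_{\cP_q}f\|^2\le\lambda\|f\|_\kappa^2$, and $\|f\|\le\|f\|_\kappa$ because all $\eta_\ell\le1$. If $q=0$, output the mean of $m$ samples at uniform points. Otherwise apply Theorem~\ref{thm:main} with $\delta=1/20$ and $\gamma=\sqrt\lambda$. By Markov's inequality, with probability at least $0.9$ the event $\cE$ holds and
\[
\|\bL y-\Pi_{\cP_q}f\|^2\le C\,\frac{s_\lambda}{m}\big(\lambda\|f\|_\kappa^2+\sigma^2\big).
\]
The error in computing $\bL y$ is at most $\sqrt\lambda\,(\|f\|_\kappa+\|\bL y-\Pi_{\cP_q}f\|)$. The triangle inequality and $m\ge s_\lambda$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gzk}]
Let $D=\dim\cF\ge N$ and $k_\ell(r)=\sum_ju_{\ell,j}(r)^2$. Draw a radius $r$ with density
\[
\chi(r)=\frac1{2D}\sum_\ell\alpha_{\ell,d}\,k_\ell(r)+\frac1{2(q+1)}\sum_\ell\frac{k_\ell(r)}{s_\ell}
\]
with respect to $\varrho$. Independently, draw the zonal sampler $(w_i,\omega_i,\psi_i)$ of Lemma~\ref{lem:all}, with estimator $G$. Use the nodes $rw_i$, the same weights, and the features
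\[
\widetilde\psi_i=\frac1{\chi(r)}\sum_{\ell,j}u_{\ell,j}(r)\;u_{\ell,j}\otimes\Pi_\ell\psi_i .
\]
The resulting estimator $\widetilde G$ has mean $\sum_\ell\theta_\ell\,\Pi_{U_\ell}\otimes\Pi_\ell$, which proves (a). By \eqref{eq:zonal},
\[
\|\widetilde\psi_i\|^2\le\chi(r)^{-2}\sum_\ell\alpha_{\ell,d}\,k_\ell(r)\le\frac{2D}{\chi(r)} .
\]
This proves (b) with $\Delta=2D$. Writing $f_r=f(r\,\cdot)$, we also have
\[
\|\widetilde Gf\|^2=\chi(r)^{-2}\sum_\ell k_\ell(r)\,\|\Pi_\ell Gf_r\|^2\le\frac{2s(q+1)}{\chi(r)}\,\|Gf_r\|^2 .
\]
So (c) holds with $\widetilde\Lambda=2s(q+1)\Lambda$. Restricting an expansion to radius $r$ costs $O(D)$, and so does the transposed operation. Hence (d) holds with $\widetilde\tau=O(\tau+D)=O(\tau D/N)$. It follows that $\widetilde\Lambda\widetilde\tau/\Delta=O(sq\Lambda\tau/N)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
For $\beta\in\Gamma$ and an interval $I$ of coordinates, let $\Gamma_I(\beta)$ be the set of multi-indices on $I$ of degree at most $\deg\beta_I$. For disjoint intervals, the product of these sets embeds in $\Gamma$. So the product of their sizes is at most $D$.

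Scan the coordinates from left to right, and close the current interval as soon as $|\Gamma_I(\beta)|>D^{1/g}$. Fewer than $g$ intervals are closed. Split the last coordinate $i$ off each closed interval, and assign it the set $\{\beta_i\}$. Assign the set $\Gamma_I(\beta)$ to each remaining interval $I$. The product of these sets is a \emph{box} $Q$ with $\beta\in Q\subset\Gamma$. It has at most $2g$ factors, each of size at most $D^{1/g}$.

A box is described by fewer than $g$ positions and at most $2g$ integers in $[0,q]$. Enumerating these descriptions covers $\Gamma$ by $B\le(d+q)^{O(g)}$ such boxes. Assign each $\beta$ to the first box that contains it.

For each box $Q$, draw the grid of Lemma~\ref{lem:var} for $W=\mathrm{span}\{\phi_\beta:\beta\in Q\}$, with $|A_t|=\dim W_t$. Each of its $|Q|$ points has density $k_Q=|Q|^{-1}\sum_{\beta\in Q}\phi_\beta^2$. Give a point $x$ of this grid the weight $1/(B|Q|)$ and the feature
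\[
\frac{B}{k_Q(x)}\sum_{\beta\text{ assigned to }Q}\phi_\beta(x)\,\phi_\beta .
\]
The weights sum to one. The contribution of $Q$ to $Gf$ is the projection of $G_Wf$ onto the indices assigned to $Q$. These contributions are orthogonal, so Lemma~\ref{lem:var} gives (a) with $M=\Pi_\cF$ and (c) with $\Lambda=4^gB$. A feature has squared norm at most $B^2|Q|/k_Q(x)$, which gives (b) with $\Delta=B^2D$. Finally, Lemma~\ref{lem:eval} with $a=\lfloor D^{1/g}\rfloor$ gives (d) with $\tau\le D^{1+2/g}(d+q)^{O(g)}$.
\end{proof}

\end{document}
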